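# BLOCK PRECONDITIONING WITH SPARSE PIVOTS AND BOUNDED CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concus, Golub, and Meurant proved that their incomplete block Cholesky factorizations have strictly diagonally dominant Stieltjes pivot blocks. We show that pivots with this property can be both sparse and spectrally accurate. Let $A$ be any diagonally dominant block tridiagonal Stieltjes matrix of order $N$, and let $0<\varepsilon\le1$. Leaving the first pivot and the off-diagonal blocks unchanged, one can choose the other pivots with an average of $O(\varepsilon^{-2}\log^2N)$ nonzeros per row so that $(1-\varepsilon)A\preceq M\preceq(1+\varepsilon)A$. This is an existence theorem, and no fast construction is claimed. For the model problem, and a class of pivots that includes theirs and ours, a bounded condition number requires $\Omega(\log N)$ nonzeros per row on average. In the same class, any fixed bandwidth forces a condition number $\Omega(h^{-2/3})$.

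## 1. Introduction

We are concerned with preconditioning the conjugate gradient method for a symmetric positive definite system $Ax=b$, where

$$A=\begin{pmatrix}D_1&A_2^T&&\\A_2&D_2&\ddots&\\&\ddots&\ddots&A_n^T\\&&A_n&D_n\end{pmatrix},\qquad n\ge2 .$$

The block $D_i$ has order $m_i$, and $N=\sum_i m_i$. Such matrices result from difference approximations of $-\operatorname{div}(\lambda\nabla u)+\sigma u=f$ when the unknowns are grouped by mesh lines or planes. The model problem is the five-point Dirichlet Laplacian on an $n\times n$ mesh of width $h=1/(n+1)$, for which

$$A_i=-I,\qquad D_i=2I+T,\qquad T=\operatorname{tridiag}(-1,2,-1). \tag{1}$$

Let $L$ be the strictly lower block triangular part of $A$. Underwood [20] and Concus, Golub, and Meurant [7] proposed preconditioners of the form

$$M=(\Delta+L)\Delta^{-1}(\Delta+L^T),\qquad \Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_n),\qquad \Delta_1=D_1, \tag{2}$$

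with sparse pivot blocks $\Delta_i$. Only the pivots have to be stored, and $M-A$ is block diagonal. The central result of [7], Theorem 3, concerns diagonally dominant Stieltjes matrices. It states that several banded choices of the $\Delta_i$ are again strictly diagonally dominant Stieltjes matrices, so that $M$ exists. It does not bound the condition number $\kappa(M^{-1}A)$.

Existence was later extended to M-matrices and H-matrices by Axelsson [1] and Polman [17]. For modified factorizations, Beauwens and Ben Bouzid [3] and Magolu and Notay [14] obtained $\kappa=O(h^{-1})$ under additional assumptions on the problem. Frequency filtering does better on model problems [5], where Fourier analysis gives $O(h^{-2/3})$ [15]. This is the best order we know of for sparse pivots in (2).

Mesh-independent bounds are available if the form (2) with sparse pivots is given up. One can use dense structured blocks, based on sine transforms [6] or hierarchical matrices [4]. One can also use the approximate eliminations of [12] and [13], which choose their own ordering and alter the off-diagonal blocks as well.

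The aim of this paper is to obtain such a bound within (2). For every diagonally dominant block tridiagonal Stieltjes matrix, we show that there are pivots with the properties asserted in [7, Theorem 3] such that

$$(1-\varepsilon)A\preceq M\preceq(1+\varepsilon)A ,$$

and such that $\Delta_i$, $i\ge2$, has $O(\varepsilon^{-2}m_i\log^2N)$ nonzeros. The implied constant is absolute. Thus coefficient jumps, anisotropy, the space dimension, and the number of blocks have no effect on it. The pivots are not banded.

Section 2 contains the main tool, an inequality for the exact block Cholesky factor. In Section 3 we determine how accurate the pivots have to be. They are constructed in Section 4, where the main result, Theorem 2, is proved and extended to symmetric H-matrices. Section 5 gives lower bounds for the model problem. These show that banded Stieltjes pivots of the kind used in [7] cannot improve on the order $h^{-2/3}$, and that for fixed $\varepsilon$ our count of nonzeros is within a factor $O(\log N)$ of optimal.

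## 2. Block Cholesky factorization

We write $\preceq$ for the semidefinite order and $\le$ for the entrywise order. The vector of ones is $e$, the Euclidean norm is $|x|$, and $\|x\|_G=(x^*Gx)^{1/2}$. Set

$$\Sigma_1=D_1,\qquad \Sigma_i=D_i-A_i\Sigma_{i-1}^{-1}A_i^T,\qquad \Sigma=\operatorname{diag}(\Sigma_i),\qquad B=\Sigma+L^T .$$

The $\Sigma_i$ are positive definite and $A=B^T\Sigma^{-1}B$. Hence

$$\|By\|_{\Sigma^{-1}}=\|y\|_A,\qquad |x^TBy|\le\|x\|_\Sigma\|y\|_A . \tag{3}$$

Unless stated otherwise, the positive definite matrix $A$ is subject to the following assumption, which is contained in Hypothesis (H1) of [7].

**Hypothesis (H).** *The off-diagonal entries of $A$ are nonpositive, and $Ae\ge0$.*

The first lemma is standard (cf. [7, Section 2]).

**Lemma 1.** *The off-diagonal entries of $B$ are nonpositive, and $Be\ge0$.*

*Proof.* The assertion holds for the first block row, which is that of $A$. Suppose it holds for block row $i-1$. Then $\Sigma_{i-1}$ is a Stieltjes matrix, so $\Sigma_{i-1}^{-1}\ge0$ and $\Sigma_i\le D_i$. Moreover $-\Sigma_{i-1}^{-1}A_i^Te\le e$. Multiplication by $-A_i\ge0$ gives $\Sigma_ie\ge D_ie+A_ie$, and therefore $(Be)_i\ge(Ae)_i\ge0$. ∎

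### 2.1 The factor as a sum over edges

To the indices $1,\dots,N$ adjoin an index $0$, and put $y_0=0$ for every vector $y$. We associate with $B$ two kinds of weighted edges $f=(u,v)$.

An *inner edge* is a pair $u<v$ in the same block with $w_f=-B_{uv}>0$. An *outer edge* has either $v$ in the block following that of $u$, with $w_f=-B_{uv}>0$, or $v=0$, with $w_f=(Be)_u>0$. Define

$$a_f(x)=\begin{cases}x_u-x_v,&f\text{ inner},\\ x_u,&f\text{ outer},\end{cases}\qquad\qquad b_f(y)=y_u-y_v .$$

By Lemma 1,

$$x^TBy=\sum_fw_f\,a_f(x)\,b_f(y),\qquad \|x\|_\Sigma^2=\sum_fw_f\,a_f(x)^2 . \tag{4}$$

We also have

$$\|y\|_A^2=\sum_{u<v}|A_{uv}|(y_u-y_v)^2+\sum_u(Ae)_u\,y_u^2 . \tag{5}$$

The same notation applies to arrays $X=(X_u)$ and $Y=(Y_u)$ with entries in a Euclidean space, the squared norms being summed over coordinates. From (3), (4), and the Cauchy–Schwarz inequality,

$$\sum_fw_f\langle a_f(X),b_f(Y)\rangle\le\|X\|_\Sigma\|Y\|_A . \tag{6}$$

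### 2.2 An inequality with absolute values

The bound (3) depends on cancellation in the first sum of (4). We show that only a logarithmic factor is lost when the cancellation is removed. Inequalities in a similar spirit, for the transfer current matrix of a network, are proved in [18] and [9]. Our proof uses the classical dyadic factorization of the triangular matrix of ones (cf. [10]). Put $\nu=1+\lfloor\log_2N\rfloor$.

**Lemma 2.** *For all $x,y\in\mathbb R^N$,*

$$\sum_fw_f\,|a_f(x)|\,|b_f(y)|\le\tfrac{25}{2}\,\nu\,\|x\|_\Sigma\|y\|_A .$$

*Proof.* By homogeneity we may take $\|x\|_\Sigma=10\nu$ and $\|y\|_A=1$. We construct arrays $X$ and $Y$ for which every term of (6) is nonnegative.

Let $\tau_0<\dots<\tau_K$ be the distinct values among $y_0,\dots,y_N$, so that $1\le K\le N$. We work with vectors indexed by the dyadic intervals $\{r2^j+1,\dots,(r+1)2^j\}\subset\{1,\dots,2^\nu\}$, $0\le j<\nu$. For $1\le k,l\le K$, let $\varphi_k$ be the indicator of the intervals that contain $k$. Let $\psi_l$ be the indicator of the disjoint intervals into which the binary expansion of $l$ divides $\{1,\dots,l\}$. Then

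$$|\varphi_k|^2\le\nu,\qquad|\psi_l|^2\le\nu,\qquad\langle\varphi_k,\psi_l\rangle=\begin{cases}1,&k\le l,\\0,&k>l.\end{cases}$$

Let $\Phi$ be the continuous function on $[\tau_0,\tau_K]$ with $\Phi(0)=0$ and $\Phi'=\psi_l$ on $(\tau_{l-1},\tau_l)$. Set $Y_u=\Phi(y_u)$. Since $\Phi$ has Lipschitz constant at most $\sqrt\nu$, (5) gives $\|Y\|_A\le\sqrt\nu$.

For a continuous function $H$ of bounded variation on $\mathbb R$, let $H_l$ be its mean on $(\tau_{l-1},\tau_l)$, and put $H_0=0$. Define the linear map

$$\Gamma(H)=\sum_{k=1}^K(H_k-H_{k-1})\varphi_k .$$

Then $\langle\Gamma(H),\psi_l\rangle=H_l$. Each $H_l$, $l\ge1$, is a value of $H$ on the corresponding interval. Consequently

$$\langle\Gamma(H),Y_u-Y_v\rangle=\int_{y_v}^{y_u}H(\tau)\,d\tau,\qquad|\Gamma(H)|\le\sqrt\nu\,V(H), \tag{7}$$

where $V(H)$ is $|H(-\infty)|$ plus the total variation of $H$.

For $s\in\mathbb R$ and $g\ge0$ let

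$$h_{s,g}(\tau)=\max\{-g,\min\{g,\,s-\tau\}\},$$

and set $X_u=\Gamma(h_{y_u,|x_u|})$.

Consider an edge $f=(u,v)$. Put $g=|x_u|$, and put $g'=|x_v|$ if $f$ is inner and $g'=0$ if $f$ is outer. In both cases

$$a_f(X)=\Gamma(H),\qquad H=h_{y_u,g}-h_{y_v,g'},\qquad |g-g'|\le|a_f(x)|\le g+g' .$$

Write $d_f=|b_f(y)|$ and $\mu_f=\min\{d_f,\,g+g'\}$. By (7) and the concavity of $s\mapsto\min\{s,g+g'\}$,

$$\langle a_f(X),b_f(Y)\rangle=\int_0^{d_f}\bigl(\min\{s,g\}+\min\{s,g'\}\bigr)\,ds\ge\int_0^{d_f}\min\{s,g+g'\}\,ds\ge\tfrac12d_f\mu_f . \tag{8}$$

To estimate $V(H)$, suppose that $g\ge g'$, the other case being symmetric. Write

$$H=(h_{y_u,g}-h_{y_u,g'})+(h_{y_u,g'}-h_{y_v,g'}).$$

The first term decreases monotonically from $g-g'$ to $g'-g$. The second is, up to sign, a trapezoid of height $\min\{d_f,2g'\}\le\mu_f$. Thus

$$|a_f(X)|\le\sqrt\nu\,\bigl(3|a_f(x)|+2\mu_f\bigr). \tag{9}$$

Let $G=\sum_fw_fd_f\mu_f$. Since $\mu_f^2\le d_f\mu_f$, (4) and (9) yield $\|X\|_\Sigma\le\sqrt\nu\,(30\nu+2\sqrt G)$. Inserting this and (8) in (6), we find

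$$G\le60\nu^2+4\nu\sqrt G,$$

whence $G\le100\nu^2$.

Finally, every edge satisfies

$$|a_f(x)|\,d_f\le\tfrac14a_f(x)^2+d_f\mu_f .$$

If $\mu_f=d_f$, this is the inequality between the arithmetic and geometric means. Otherwise $|a_f(x)|\le g+g'=\mu_f$. The sum to be estimated is therefore at most $25\nu^2+100\nu^2=\tfrac{25}2\nu\cdot10\nu$. ∎

### 2.3 Balancing the edges

We identify the functionals $a_f$ and $b_f$ with column vectors, and put

$$\hat a_f=\sqrt{w_f}\,\Sigma^{-1/2}a_f,\qquad \hat b_f=\sqrt{w_f}\,A^{-1/2}b_f .$$

The passage from Lemma 2 to the next statement is a familiar separation argument from the factorization theory of operators (cf. [16]).

**Lemma 3.** *There are numbers $t_f>0$ such that*

$$\sum_ft_f\,\hat a_f\hat a_f^T\preceq20\nu I,\qquad\sum_ft_f^{-1}\,\hat b_f\hat b_f^T\preceq20\nu I .$$

*Proof.* Lemma 2 says that $\sum_f|\hat a_f^T\xi|\,|\hat b_f^T\zeta|\le\frac{25}2\nu|\xi||\zeta|$ for all $\xi$ and $\zeta$. Take for $\xi$ and $\zeta$ independent centered Gaussian vectors with covariances $U,V\succeq0$, and form expectations. This gives

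$$2\sum_f(\hat a_f^TU\hat a_f)^{1/2}(\hat b_f^TV\hat b_f)^{1/2}\le\frac{25\pi}{2}\,\nu\,(\operatorname{tr}U\operatorname{tr}V)^{1/2}\le\frac{25\pi}4\,\nu\,(\operatorname{tr}U+\operatorname{tr}V). \tag{10}$$

Let $\mathcal C$ be the set of pairs $(P,Q)$ of symmetric matrices such that $P\succeq\sum t_f\hat a_f\hat a_f^T$ and $Q\succeq\sum t_f^{-1}\hat b_f\hat b_f^T$ for some positive $t_f$. It is convex, because $1/t$ is a convex function. If $(20\nu I,20\nu I)\notin\mathcal C$, there is a nonzero pair $(U,V)$ of symmetric matrices with

$$\operatorname{tr}(UP)+\operatorname{tr}(VQ)\ge20\nu(\operatorname{tr}U+\operatorname{tr}V)\qquad\text{for all }(P,Q)\in\mathcal C .$$

Since $\mathcal C$ is closed under addition of positive semidefinite matrices, $U,V\succeq0$. The infimum of the left side over $\mathcal C$ is then the left side of (10). As $25\pi/4<20$, we have a contradiction. ∎

## 3. Incomplete block Cholesky factorization

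Write the pivots in (2) as $\Delta=\Sigma+Z$, with $Z$ symmetric and block diagonal. Then

$$y^TMy=\|By+Zy\|_{\Delta^{-1}}^2 . \tag{11}$$

It is not enough for each $\Delta_i$ to approximate $\Sigma_i$ spectrally. For the model problem $\Sigma\succeq I$, while the least eigenvalue of $A$ is of order $n^{-2}$. By (11), a fixed relative error $Z=\eta\Sigma$ thus gives $A^{-1}M$ an eigenvalue of order $\eta^2n^2$. The error has to be measured against $\Sigma$ on one side and against $A$ on the other. The following lemma does not use Hypothesis (H).

**Lemma 4.** *If $0<\varepsilon\le1$ and $\|\Sigma^{-1/2}ZA^{-1/2}\|_2\le\varepsilon/5$, then $\Delta$ is positive definite and $(1-\varepsilon)A\preceq M\preceq(1+\varepsilon)A$.*

*Proof.* Put $\eta=\varepsilon/5$. Given $v\in\mathbb R^{m_i}$, let $x$ equal $v$ in block $i$ and vanish elsewhere. Define $y$ blockwise by

$$y_k=0\quad(k>i),\qquad y_i=v,\qquad y_k=-\Sigma_k^{-1}A_{k+1}^Ty_{k+1}\quad(k<i).$$

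Then $By=\Sigma x$, so that $\|y\|_A^2=\|x\|_\Sigma^2=v^T\Sigma_iv$. Hence $|v^TZ_iv|=|x^TZy|\le\eta\,v^T\Sigma_iv$, and

$$(1-\eta)\Sigma\preceq\Delta\preceq(1+\eta)\Sigma .$$

For arbitrary $y$, the assumption and (3) place $\|By+Zy\|_{\Sigma^{-1}}$ between $(1-\eta)\|y\|_A$ and $(1+\eta)\|y\|_A$. By (11),

$$\frac{(1-\eta)^2}{1+\eta}\,A\preceq M\preceq\frac{(1+\eta)^2}{1-\eta}\,A .$$

For $\eta\le1/5$ the two factors lie in $[1-3\eta,\,1+4\eta]$. ∎

To produce a sparse $\Delta$ that meets this condition, we use the following theorem of Kyng, Luh, and Song [11].

**Theorem 1** [11]. *Let $\xi_f$ be finitely many independent real random variables, each with finite support, and let $r_f$ be vectors in $\mathbb R^d$. There are values $s_f$ in the support of $\xi_f$ such that*

$$\Bigl\|\sum_f(s_f-\mathbb E\xi_f)\,r_fr_f^T\Bigr\|_2\le4\,\Bigl\|\sum_f\operatorname{Var}(\xi_f)\,(r_fr_f^T)^2\Bigr\|_2^{1/2}.$$

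## 4. Block preconditionings with sparse pivots

### 4.1 Choice of the $\Delta_i$

The pivots are obtained by reweighting the inner edges, most of which receive weight zero. As in spectral sparsification [19], an edge is given a probability proportional to the squared length of an associated vector. Here that vector combines the two norms in Lemma 4.

Fix $0<\varepsilon\le1$ and put $\rho=(1400\,\nu/\varepsilon)^2$. Let $F_i$ be the set of inner edges of block $i$, and let $F=F_2\cup\dots\cup F_n$. With $t_f$ from Lemma 3, define

$$z_f=(40\nu)^{-1/2}\begin{pmatrix}t_f^{1/2}\,\hat a_f\\ t_f^{-1/2}\,\hat b_f\end{pmatrix},\qquad\pi_f=\min\{1,\rho|z_f|^2\},\qquad f\in F .$$

Lemma 3 gives $\sum_{f\in F}z_fz_f^T\preceq I$. For $f\in F_i$ the vector $a_f=b_f$ is supported in block $i$, so these $z_f$ span a space of dimension at most $2m_i$. Taking the trace of $\sum_{f\in F_i}z_fz_f^T$, we obtain

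$$\sum_{f\in F_i}\pi_f\le2\rho m_i . \tag{12}$$

We append $n$ coordinates to $z_f$, whose purpose is to count the edges retained in each block. If $\mathbf k_i$ is the $i$th unit vector of $\mathbb R^n$, let

$$r_f=\begin{pmatrix}z_f\\ (\pi_f/(2\rho m_i))^{1/2}\,\mathbf k_i\end{pmatrix},\qquad f\in F_i .$$

By (12), $\sum_fr_fr_f^T\preceq2I$.

Let $\xi_f$ equal $1/\pi_f$ with probability $\pi_f$, and $0$ otherwise. Its mean is $1$. Its variance vanishes if $\pi_f=1$, and in the remaining case

$$\operatorname{Var}(\xi_f)\,|r_f|^2\le\frac1{\pi_f}\Bigl(\frac{\pi_f}{\rho}+\frac{\pi_f}{2\rho m_i}\Bigr)\le\frac3{2\rho}.$$

Theorem 1 therefore supplies values $s_f\in\{0,1/\pi_f\}$ with

$$\Bigl\|\sum_{f\in F}(s_f-1)\,r_fr_f^T\Bigr\|_2\le4\sqrt{3/\rho}<7/\sqrt\rho . \tag{13}$$

We take $\Delta_1=D_1$ and

$$\Delta_i=\Sigma_i+\sum_{f\in F_i}(s_f-1)\,w_f\,a_fa_f^T+\delta I,\qquad 2\le i\le n, \tag{14}$$

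where $a_f$ is regarded as a vector in block $i$ and $\delta>0$ is sufficiently small.

### 4.2 Properties of the $\Delta_i$

**Theorem 2.** *There is an absolute constant $C$ such that, under Hypothesis (H) and for every $0<\varepsilon\le1$, the pivots (14) have the following properties.*

*(a) Each $\Delta_i$, $i\ge2$, is symmetric and strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries, and $\Delta_ie\ge\Sigma_ie$.*

*(b) Each $\Delta_i$, $i\ge2$, has at most $C\varepsilon^{-2}m_i\log^2N$ nonzero entries.*

*(c) The matrix $M$ of (2) satisfies $(1-\varepsilon)A\preceq M\preceq(1+\varepsilon)A$.*

*Proof.* The off-diagonal entry of $\Delta_i$ belonging to an edge $f$ is $-s_fw_f\le0$, and the other off-diagonal entries vanish. Since $a_f^Te=0$ for inner edges, Lemma 1 gives $\Delta_ie=\Sigma_ie+\delta e>0$. This proves (a).

The number of $f\in F_i$ with $s_f\ne0$ is $\sum_{F_i}s_f\pi_f$. The diagonal entry of the matrix in (13) that belongs to $\mathbf k_i$ is

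$$\frac1{2\rho m_i}\sum_{f\in F_i}(s_f-1)\pi_f ,$$

and it is less than $1$. By (12), at most $4\rho m_i$ edges are retained. Thus $\Delta_i$ has at most $9\rho m_i$ nonzeros, which is (b).

Let $Z^0=\sum_{f\in F}(s_f-1)w_fa_fb_f^T$. Because $a_f=b_f$ on $F$, this is the value of $Z=\Delta-\Sigma$ for $\delta=0$. The matrix in (13) has the submatrix

$$\frac1{40\nu}\sum_{f\in F}(s_f-1)\,\hat a_f\hat b_f^T=\frac1{40\nu}\,\Sigma^{-1/2}Z^0A^{-1/2}.$$

Hence $\|\Sigma^{-1/2}Z^0A^{-1/2}\|_2<280\nu/\sqrt\rho=\varepsilon/5$. For small $\delta$ we still have

$$\|\Sigma^{-1/2}ZA^{-1/2}\|_2\le\varepsilon/5, \tag{15}$$

and (c) follows from Lemma 4. ∎

Under the full Hypothesis (H1) of [7], every column of $A_2$ is nonzero, so $\Delta_1=D_1$ is strictly diagonally dominant too.

For five-point and seven-point matrices the $A_i$ are diagonal and nonsingular. The pivots then obey the recurrence $\Delta_i=D_i-A_i\Lambda_{i-1}A_i^T$ of [7], with the sparse matrices

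$$\Lambda_{i-1}=A_i^{-1}(D_i-\Delta_i)A_i^{-T}.$$

In these terms, Theorem 2 provides sparse approximations $\Lambda_{i-1}$ of $\Delta_{i-1}^{-1}$ whose remainder $R=M-A$ lies between $-\varepsilon A$ and $\varepsilon A$.

### 4.3 Symmetric H-matrices

The sign condition can be dropped by means of Gremban's doubling [8]. Recall that $A$ is an H-matrix if $EAE$ is strictly diagonally dominant for some positive diagonal matrix $E$. Every Stieltjes matrix is one.

**Theorem 3.** *Let $A$ be a symmetric positive definite block tridiagonal H-matrix, and let $0<\varepsilon\le1$. There are symmetric positive definite H-matrices $\Delta_i$, with $\Delta_1=D_1$, for which (b) and (c) of Theorem 2 hold with a larger absolute constant $C$.*

*Proof.* After scaling, $A$ is strictly diagonally dominant. Let $A^+$ consist of its positive off-diagonal entries, and put $A^-=A-A^+$. Define

$$\tilde A=\begin{pmatrix}A^-&-A^+\\-A^+&A^-\end{pmatrix},\qquad Jx=\frac1{\sqrt2}\begin{pmatrix}x\\-x\end{pmatrix}.$$

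When the two copies of each block are grouped together, $\tilde A$ is block tridiagonal and satisfies (H). The relation $\tilde AJ=JA$ holds block by block, so by induction $\tilde\Sigma_iJ=J\Sigma_i$.

Let $\tilde\Delta_i$ be the pivots of Theorem 2 for $\tilde A$, and set $\Delta_i=J^T\tilde\Delta_iJ$. This matrix has no more nonzeros than $\tilde\Delta_i$. Its diagonal entry in row $u$ is at least the mean of the diagonal entries in the two corresponding rows of $\tilde\Delta_i$. Its absolute off-diagonal row sum is at most the mean of theirs. It is therefore strictly diagonally dominant, with positive diagonal.

Since $\|Jx\|_{\tilde\Sigma}=\|x\|_\Sigma$ and $\|Jy\|_{\tilde A}=\|y\|_A$, the estimate (15) for $\tilde A$ implies (15) for $A$. Lemma 4 completes the proof. ∎

## 5. Lower bounds for the model problem

We now take $A$ from (1), so that $N=n^2$, and consider all preconditioners (2) of the following kind.

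**Hypothesis (P).** *The $\Delta_i$ are symmetric with nonpositive off-diagonal entries, $\Delta_ie\ge e$, and $\Delta_1=D_1$.*

The pivots of Theorem 2 satisfy (P), because $\Sigma_ie\ge e$. So do those of Theorems 3–5 of [7]. Indeed, each of them can be written $\Delta_i=D_i-\Lambda_{i-1}$ with $\Lambda_{i-1}e\le\Delta_{i-1}^{-1}e$, and $D_ie\ge2e$, so that $\Delta_ie\ge e$ by induction. The pivots are not required to be Toeplitz or to commute.

**Theorem 4.** *Let $A$ be the model problem, assume (P), and put $\kappa=\kappa(M^{-1}A)$. There is an absolute constant $c>0$ for which the following hold.*

*(a) If every $\Delta_i$ has half-bandwidth at most $p$, $p\ge1$, then $\kappa\ge c\min\{n^{2/3},\,n/p\}$.*

*(b) Whatever their pattern, the $\Delta_i$ have in all at least $c\,\kappa^{-2}N\log N$ nonzero entries.*

Both statements are immediate if $\kappa>n$ or if $n$ is bounded, so we assume that $\kappa\le n$ and that $n$ is large. The notation $\lesssim$ indicates an absolute constant.

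### 5.1 Preliminary estimates

Let $\alpha$ and $\beta$ be the least and greatest eigenvalues of $A^{-1}M$. The leading blocks of $M$ and $A$ agree, so

$$\alpha\le1\le\beta\le\kappa=\beta/\alpha .$$

Put $S=\Delta-I\succeq0$. For line $i$ write $w^i_{uv}=-(S_i)_{uv}\ge0$, $u\ne v$, and $\sigma^i_u=(S_ie)_u\ge0$. With $y_{n+1}=0$,

$$y^*My=\sum_i\|S_iy_i+y_i-y_{i+1}\|^2_{\Delta_i^{-1}} . \tag{16}$$

Since $\Delta\succeq I$ and $\sum_i|y_i-y_{i+1}|^2\le\|y\|_A^2$, it follows that $\|Sy\|_{\Delta^{-1}}\le2\sqrt\beta\,\|y\|_A$. We draw two consequences:

$$|Sy|\le5\beta\|y\|_A,\qquad y^*Sy\le2\sqrt\beta\,\|y\|_A\,|y|+4\beta\|y\|_A^2 . \tag{17}$$

The first holds because $\Delta_i\preceq M_{ii}\preceq\beta D_i\preceq6\beta I$. The second comes from solving the quadratic inequality $(y^*Sy)^2\le\|Sy\|^2_{\Delta^{-1}}(|y|^2+y^*Sy)$.

We apply (17) to the vectors

$$y^\omega_{i,u}=\chi_{i,u}\exp(\sqrt{-1}\,\omega u),\qquad\chi_{i,u}=\sin(\pi ih)\sin(\pi uh).$$

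They satisfy

$$|y^\omega_{i,u}-y^\omega_{i,v}|^2=(\chi_{i,u}-\chi_{i,v})^2+2\chi_{i,u}\chi_{i,v}\bigl(1-\cos\omega(u-v)\bigr), \tag{18}$$

and hence $|y^\omega|^2\le N$ and $\|y^\omega\|_A^2\lesssim(n^{-2}+\omega^2)N$.

Let $\mathcal I$ be the set of integers in $[n/3,2n/3]$. The choice $\omega=0$ gives

$$\sum_{i,u\in\mathcal I}\sigma^i_u\lesssim\chi^TS\chi\lesssim N\sqrt\beta/n . \tag{19}$$

For $\ell=1,2,4,\dots$, $\ell\le n$, we measure the weight of the entries at distance about $\ell$ from the diagonal by

$$g_\ell(i,v)=\sum_{\substack{u\in\mathcal I\\ \ell\le|u-v|<2\ell}}w^i_{uv},\qquad W_\ell=\sum_{i\in\mathcal I}\sum_{v=1}^ng_\ell(i,v).$$

**Lemma 5.** *There is an absolute constant $c_1>0$ such that, for every integer $r$ with $1\le r\le c_1n/\sqrt\kappa$,*

$$\sqrt\alpha\,Nr\lesssim\sum_\ell W_\ell\min\{\ell,r\}^2 .$$

*Proof.* Let $q\in\mathbb R^n$ be a triangular wave of slope $\pm1$ and amplitude $r$, starting from $0$. We let it consist of as many whole periods of length $4r$ as fit in $\mathcal I$, and vanish elsewhere. For small $c_1$ we have $|q|^2\gtrsim nr^2$. The partial sums of $q$ are at most $r^2$ in modulus, and its total sum is zero. Summation by parts gives $(z^Tq)^2\le nr^4\,z^TTz$. Therefore

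$$|z-q|\le\tfrac12|q|\quad\text{implies}\quad z^TTz\gtrsim|q|^2/r^2 . \tag{20}$$

Suppose that $k$ consecutive lines $j+1,\dots,j+k$ of $\mathcal I$ satisfy $\sum q^TS_iq\le|q|^2/4$. Put $z_{j+k+1}=q$ and $z_i=\Delta_i^{-1}z_{i+1}$ for $j<i\le j+k$. Then $|z_i|\le|q|$. From $z_{i+1}=z_i+S_iz_i$ we get

$$|z_{i+1}-q|^2\ge|z_i-q|^2+2(z_i-q)^TS_iz_i\ge|z_i-q|^2-\tfrac12q^TS_iq .$$

Thus (20) applies to every $z_i$.

Let $y_i=\min\{i-j,\;j+k+1-i\}\,z_i$ on these lines, and $y_i=0$ on the others. By (16), $y^TMy\le(k+1)|q|^2$. On the other hand,

$$y^TAy\ge\sum_iy_i^TTy_i\gtrsim k^3|q|^2/r^2 .$$

Since $M\succeq\alpha A$, we conclude that $k\lesssim r/\sqrt\alpha$.

It follows that, for some $k$ of order $r/\sqrt\alpha$, every group of $k$ consecutive lines of $\mathcal I$ has $\sum q^TS_iq>|q|^2/4$. As $r/\sqrt\alpha\le c_1n$, the set $\mathcal I$ contains $\gtrsim n\sqrt\alpha/r$ disjoint groups when $c_1$ is small. Hence

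$$\sum_{i\in\mathcal I}q^TS_iq\gtrsim\sqrt\alpha\,Nr .$$

Now $|q_u|\le r$ and $|q_u-q_v|\le\min\{|u-v|,2r\}$. Using (19),

$$\sum_{i\in\mathcal I}q^TS_iq\lesssim\sum_\ell W_\ell\min\{\ell,r\}^2+r^2N\sqrt\beta/n .$$

The last term is at most $c_1\sqrt\alpha\,Nr$, and it can be absorbed if $c_1$ is small enough. ∎

### 5.2 Proof of Theorem 4

(a) We may assume that $p\le n/6$. For every entry counted in $W_\ell$, both $u$ and $v$ then lie in $[n/6,5n/6]$, where $\chi\gtrsim1$. Take $\omega=1/p$. By (18) and (17),

$$p^{-2}\sum_\ell W_\ell\,\ell^2\lesssim(y^\omega)^*Sy^\omega\lesssim N\bigl(\sqrt\beta/p+\beta/p^2\bigr).$$

Lemma 5 with $r=\lfloor c_1n/\sqrt\kappa\rfloor$ now gives $\alpha n/\sqrt\beta\lesssim p\sqrt\beta+\beta$. This means that

$$n\lesssim\kappa p+\kappa\sqrt\beta\le\kappa p+\kappa^{3/2},$$

which proves (a).

(b) A direct computation shows that

$$\operatorname{Re}\bigl[\exp(-\sqrt{-1}\,\omega v)\,(Sy^\omega)_{i,v}\bigr]-(S\chi)_{i,v}=\sum_{u\ne v}w^i_{uv}\,\chi_{i,u}\bigl(1-\cos\omega(u-v)\bigr).$$

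All terms on the right are nonnegative. For $\omega=1/\ell$ and $i\in\mathcal I$ their sum is $\gtrsim g_\ell(i,v)$. The first inequality of (17) therefore yields

$$\sum_{i\in\mathcal I}\sum_vg_\ell(i,v)^2\lesssim\beta^2N/\ell^2 .$$

Let $N_\ell$ be the number of pairs $(i,v)$, $i\in\mathcal I$, with $g_\ell(i,v)>0$. Then $W_\ell\lesssim\beta\sqrt{NN_\ell}/\ell$, and $\sum_\ell N_\ell$ does not exceed the number of nonzeros of $\Delta$.

For $r$ a power of two, put $\theta_{r\ell}=\min\{\ell/r,\,r/\ell\}$. The sums of $\theta_{r\ell}$ over either index are at most $3$. For $r\le c_1n/\sqrt\kappa$, Lemma 5 and the Cauchy–Schwarz inequality give

$$\frac{\alpha}{\beta^2}\,N\lesssim\Bigl(\sum_\ell\theta_{r\ell}\sqrt{N_\ell}\Bigr)^2\le3\sum_\ell\theta_{r\ell}N_\ell .$$

Here $\alpha/\beta^2\ge\kappa^{-2}$. Because $\kappa\le n$, there are $\gtrsim\log n$ admissible values of $r$. Summing over them, we obtain $\sum_\ell N_\ell\gtrsim\kappa^{-2}N\log n$. ∎

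## 6. Concluding remarks

For diagonally dominant Stieltjes matrices, the form (2) places no limit on the condition number that can be reached with polylogarithmically many nonzeros per row. On the model problem the growth of $\kappa$ seen in [7] is a consequence of the band pattern. Under (P), a bounded condition number needs half-bandwidth of order $n$, whereas $O(\log^2n)$ suitably placed entries per row suffice on average.

Theorem 2 is an existence result. Its construction starts from the exact $\Sigma_i$, the numbers $t_f$ solve a semidefinite feasibility problem, and the constant $C$ given by the proof is far too large for practical use. The selection step can be made constructive by applying the algorithm of Batson, Spielman, and Srivastava [2, Theorem 3.1] to the $z_f$ in place of Theorem 1. The bound (b) then holds for the total number of nonzeros rather than block by block. Each application of $M^{-1}$ requires solves with the $\Delta_i$, which are sparse and diagonally dominant but need not have sparse Cholesky factors.

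Two questions remain. One is whether $\log^2N$ in Theorem 2 can be lowered to the $\log N$ of Theorem 4. The other is whether such pivots can be computed in nearly linear time.
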